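# Local Histograms of Occlusions of Textures: A Short Proof of the Mixture Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of McCann, Mixon, Fickus, Castro, Ozolek, and Kovačević that the local histograms of an occlusion of dependence-decay textures are close to mixtures of the textures' value distributions. As in the original, the labeling is fixed and the averaging window is constant. We restate dependence decay as a bound on the square of a signed pixel count. Since the counts and their bounds both add over the pieces of a window, the theorem follows from one identity and one use of the Cauchy–Schwarz inequality. We obtain the original error bound with the original probability $(1-\delta)^N$ for $N$ independent textures, an assumption that the original proof uses tacitly, and with probability $1-N\delta$ for arbitrarily dependent ones. For small $\delta$, neither probability can be improved.**

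***Index Terms*—image segmentation, occlusion models, texture, local histograms, dependence decay**

## I. INTRODUCTION

A local histogram records how often each pixel value occurs in a window. When the window straddles several textured regions, one expects its histogram to blend their value distributions in proportion to the areas they cover. This expectation underlies segmentation methods that unmix local histograms, which are useful when regions have no clear edges, as in histology.

### A. Previous Work

Occlusion models of images include the dead leaves model studied by Lee, Mumford, and Huang [1]. Massar et al. [2] connected occlusions to local histograms. They fix the component images, draw the labeling at random, and show that the expected local histogram is a mixture when the label probabilities do not depend on location. Mixture relations also appear as a modeling approximation in the factorization method of [3], and as an identity for the value of a randomly chosen pixel in [4].

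Our subject is the main result of McCann et al. [5, Theorem 2], in which the labeling is fixed, the components are random, and the error is bounded with high probability. Its proof [5, Appendix B] is the only one we know. That proof splits the window by label, expands the local histogram and the mixture separately, and renormalizes each piece into a histogram. It then applies the triangle inequality and maximizes the resulting bound over the sizes of the pieces.

We keep the split by label from [5], and we take the view of local histograms as convolutions from [2, Theorem 2]. The signed count that we use is the standard notion of discrepancy [6], and the one inequality that we need is classical [7].

### B. Contributions

This paper makes two contributions: 1) We give a *short proof* of [5, Theorem 2], with the same constant and, for independent textures, the same probability. It uses no renormalization, triangle inequality, or maximization, and it relies on no result of [5]. 2) We settle *two points left implicit* in [5]. The probability $(1-\delta)^N$ can fail for dependent textures, and a bound at all pixels simultaneously does not follow from dependence decay on one sample set at a time.

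### C. Outline

Section II sets up the model and states the results. Section III compares the two proofs, and Section IV concludes. The proof of the mixture theorem is Appendix A. Appendix B contains the counterexamples, on which that proof does not depend.

## II. MATHEMATICAL FRAMEWORK

We first recall the model of [5], then rewrite its hypothesis in terms of counts, and finally state the theorem and examine its assumptions.

### A. Notation and Background

An image is a function $f:X\to V$, where $X$ is a finite abelian group of pixel locations, such as $\mathbb{Z}_{512}\times\mathbb{Z}_{512}$, and $V$ is a finite set of values. We write $1_A$ for the indicator function of $A$.

A *constant averaging window* $w$ equals $1/|w|$ on some set of $|w|$ pixels and vanishes elsewhere. The convolution $[w*g](x)=\sum_y w(x-y)g(y)$ is therefore the average of $g$ over the $|w|$ pixels of
$$W(x)=\{y\in X \mid w(x-y)>0\}.$$
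The *local histogram* of $f$ is
$$L_wf(x,v)=[w*1_{\{v\}}(f)](x).$$

Given a *labeling function* $\sigma:X\to\{0,\dots,N-1\}$, the *occlusion* of the images $f_0,\dots,f_{N-1}$ is
$$O_\sigma\{f_n\}_{n=0}^{N-1}(y)=f_{\sigma(y)}(y).$$

**Definition 1** (Flat texture [5]). *A texture $F$ is a random image. It is flat if all the values $F(y)$, $y\in X$, have the same distribution $p_F$.*

We write $f$ for a realization of $F$. For nonempty $S\subseteq X$, we write $\hat p_f^S(v)$ for the fraction of the pixels of $S$ at which $f$ equals $v$.

### B. Dependence Decay as a Bound on Counts

Fix $0<\delta<1$.

**Definition 2** (Dependence decay [5]). *A flat texture $F$ has dependence decay with complexity $a>0$ if, with probability at least $1-\delta$,*
$$\bigl|\hat p_f^S(v)-p_F(v)\bigr|\le a|S|^{-1/2}\tag{1}$$
*for nonempty $S\subseteq X$ and $v\in V$.*

Each of $S$ and $v$ may be *fixed in advance*, so that the event of probability $1-\delta$ can depend on it, or *uniform*, so that one event serves for all choices. The wording in [5] leaves this open: its Section II-E considers worst-case sets, while its Appendix A fixes the set first. We therefore cover all four readings at once.

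Define the *discrepancy*
$$D_f(S,v)=\sum_{y\in S}\bigl(1_{\{v\}}(f(y))-p_F(v)\bigr).\tag{2}$$
In other words, $D_f(S,v)$ is the observed number of pixels of value $v$ in $S$ minus the expected number. Multiplying (1) by $|S|$ and squaring turns it into
$$D_f(S,v)^2\le a^2|S|.\tag{3}$$
This form also holds when $S$ is empty, and its right-hand side is additive over disjoint sets.

### C. Local Histograms of Occlusions

We can now state the theorem of McCann et al. Its quantifiers match those of the hypothesis: $x$ is uniform if $S$ is uniform in Definition 2 and is fixed in advance otherwise, and $v$ is read in the same way in both places. Appendix A contains the proof.

**Theorem 1** (Mixture theorem [5, Theorem 2]). *Let $F_0,\dots,F_{N-1}$ be flat textures that have dependence decay with complexities $a_0,\dots,a_{N-1}$, and let $a=\max_n a_n$. Let $w$ be a constant averaging window and $\sigma$ a fixed labeling function. Then, for $x\in X$ and $v\in V$,*
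$$\left|L_wO_\sigma\{f_n\}_{n=0}^{N-1}(x,v)-\sum_{n=0}^{N-1}[w*1_{\{n\}}(\sigma)](x)\,p_{F_n}(v)\right|\le a\left(\frac{|w|}{N}\right)^{-1/2}\tag{4}$$
*with probability at least $(1-\delta)^N$ if the textures are independent, and at least $1-N\delta$ in any case.*

In other words, a window sees each texture in proportion to its area, up to the error allowed for a sample of $|w|/N$ pixels. Independence here is between textures. The pixels within a texture need not be independent.

### D. The Role of the Assumptions

The statement in [5] does not mention independence, but its proof multiplies the $N$ probabilities $1-\delta$. The next result shows that this step needs an assumption and that the matching of quantifiers above is also needed. Thus, neither convention gives up a stronger true reading of the original statement. Appendix B contains the proof.

**Theorem 2** (Limits of the mixture theorem).

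*(i) Let $N\ge2$ and $0<\delta<1/(N+N^{3/2})$. Under every reading of Definition 2, each of the two probabilities in Theorem 1 is attained exactly by some example. In particular, since $1-N\delta<(1-\delta)^N$, the latter probability can fail for dependent textures.*

*(ii) If Definition 2 is assumed only for $S$ fixed in advance, then the probability that (4) holds at all $x$ simultaneously can be arbitrarily small, even with $N=1$ and $\delta$ fixed.*

## III. COMPARISON AND DISCUSSION

Let $\Theta_n$ be the part of the window that carries label $n$. The proof in [5] bounds each piece by a multiple of $|\Theta_n|^{1/2}$. These bounds depend nonlinearly on how the window is divided, so the worst division has to be found. The present proof differs in two ways.

First, we subtract the two terms of (4) pixel by pixel, before averaging. The error is then a sum of discrepancies, by definition. This one observation replaces the three derivations (10)–(12) of [5]. It also avoids their division by $|\Theta_n|$, which is zero whenever a label is absent from the window.

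Second, we bound the square of the error. The sizes of the pieces then enter only through their sum, which is $|w|$ for every labeling. This removes the triangle inequality in (13) of [5] and the constrained maximization after it, whose solution is stated there without proof. That maximization could itself be settled by Cauchy–Schwarz. Applied directly to the signed counts, the same inequality does the work of both steps.

## IV. CONCLUSIONS AND FUTURE DIRECTIONS

For a constant window and a fixed labeling, the mixture theorem reduces to the fact that a sum of $N$ numbers has square at most $N$ times the sum of their squares. Independence of the textures is needed only to obtain the probability $(1-\delta)^N$ in place of $1-N\delta$.

We have not addressed whether the factor $N^{1/2}$ in (4) is optimal. It would be interesting to know which additional assumptions on the textures force enough cancellation between the pieces to remove it.

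## APPENDIX A
## PROOF OF THEOREM 1

*Proof:* Given $x$ and $v$, partition $W(x)$ into the possibly empty sets $\Theta_n=\{y\in W(x)\mid\sigma(y)=n\}$, and put $d_n=D_{f_n}(\Theta_n,v)$. Let $\Delta$ be the difference inside the absolute value in (4).

Both terms of $\Delta$ are averages over $W(x)$. A pixel $y\in\Theta_n$ contributes $1_{\{v\}}(f_n(y))$ to the first and $p_{F_n}(v)$ to the second, so (2) gives $|w|\Delta=\sum_n d_n$. Whenever each $f_n$ satisfies (3) at $(\Theta_n,v)$, we therefore have
$$|w|^2\Delta^2=\Bigl(\sum_n d_n\Bigr)^2\overset{(a)}{\le}N\sum_n d_n^2\overset{(b)}{\le}Na^2\sum_n|\Theta_n|=Na^2|w|,$$
where (a) is Cauchy–Schwarz (the gap is $\sum_{m<n}(d_m-d_n)^2$) and (b) is (3) with $a_n\le a$. Dividing by $|w|^2$ and taking square roots gives (4).

Let $G_n$ be the event that $f_n$ satisfies (3) at $(\Theta_n,v)$ for all the $x$ and $v$ under consideration. It depends only on $F_n$. Since fixing $x$ fixes $\Theta_n$, every reading of Definition 2 gives $\Pr(G_n)\ge1-\delta$. We have shown that (4) holds on $\bigcap_nG_n$. This event has probability at least $(1-\delta)^N$ for independent textures, and at least $1-N\delta$ in general by the union bound. ∎

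## APPENDIX B
## PROOF OF THEOREM 2

*Proof:* (i) Take $X=\mathbb{Z}_N$, $V=\{0,1\}$, $\sigma(y)=y$, and $w\equiv1/N$. Let $B_0,\dots,B_{N-1}$ be events of probability $\delta$. Let $F_n$ be the all-ones image on $B_n$ and the all-zeros image otherwise, so that $F_n$ is flat with $p_{F_n}(1)=\delta$.

Outside $B_n$, the left-hand side of (1) equals $\delta$ for every $S$ and $v$. Since $|S|\le N$, each $F_n$ has dependence decay with complexity $a=\delta\sqrt N$ under every reading.

Let $K$ be the number of the events $B_n$ that occur. For every $x$ and $v$, inequality (4) reads
$$|K/N-\delta|\le\delta\sqrt N.$$
This holds if $K=0$. It fails if $K\ge1$, because the assumption on $\delta$ says that $1/N-\delta>\delta\sqrt N$. Choosing the $B_n$ independent gives $\Pr(K=0)=(1-\delta)^N$. Choosing them disjoint, which is possible since $N\delta<1$, gives $\Pr(K=0)=1-N\delta$.

(ii) Fix an integer $m>1/\delta$. Take $N=1$, $X=\mathbb{Z}_{Jm}$, and $V=\{0,1\}$, and let the pixels of $F$ be independent fair bits. For fixed $S$, the left-hand side of (1) is the same for both values of $v$, and $\hat p_f^S(1)$ has mean $1/2$ and variance $1/(4|S|)$. By Chebyshev's inequality, (1) holds with probability at least $1-\delta$ for $a=1/(2\sqrt\delta)$.

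Let $w$ average $m$ consecutive pixels. The right-hand side of (4) is then $1/(2\sqrt{\delta m})<1/2$, whereas a window containing only ones has error $1/2$. There are $J$ disjoint windows, so (4) holds at all $x$ with probability at most $(1-2^{-m})^J$. This tends to zero as $J\to\infty$. ∎

## REFERENCES

[1] A. B. Lee, D. Mumford, and J. Huang, "Occlusion models for natural images: A statistical study of a scale-invariant dead leaves model," *Int. J. Comput. Vis.*, vol. 41, pp. 35–59, 2001.

[2] M. L. Massar, R. Bhagavatula, M. Fickus, and J. Kovačević, "Local histograms and image occlusion models," *Appl. Comput. Harmon. Anal.*, vol. 34, no. 3, pp. 469–487, May 2013. Theorem numbers refer to arXiv:1105.4069.

[3] J. Yuan, D. Wang, and A. M. Cheriyadat, "Factorization-based texture segmentation," *IEEE Trans. Image Process.*, vol. 24, no. 11, pp. 3488–3497, Nov. 2015.

[4] J. F. S. Rocha Neto, P. Felzenszwalb, and M. Vazquez, "Direct estimation of appearance models for segmentation," arXiv:2102.11121, 2021.

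[5] M. T. McCann, D. G. Mixon, M. C. Fickus, C. A. Castro, J. A. Ozolek, and J. Kovačević, "Images as occlusions of textures: A framework for segmentation," *IEEE Trans. Image Process.*, vol. 23, no. 5, pp. 2033–2046, May 2014.

[6] J. Matoušek, *Geometric Discrepancy: An Illustrated Guide*. Berlin: Springer, 1999.

[7] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge: Cambridge University Press, 1952.
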